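# SHARP CONDITIONS FOR THE COVARIANCE APPROXIMATION OF THE FORGETTING FACTOR RLS ALGORITHM

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Guo, Ljung and Priouret approximated the tracking error covariance of recursive least squares (RLS) with forgetting factor $1-\mu$, with a normalized error $O(\sqrt\mu)$. They assumed 8 moments of the $P$-matrix, 32 of the regressors and 16 of the martingale difference disturbances. We keep their model, which allows feedback, and assume $q$, $2r$ and $s$ moments respectively. Apart from a decaying initial term, the results are as follows. (1) If $1/q+1/r<1$ and $s>2$, the normalized error tends to zero, uniformly over the disturbances, if and only if the regressor products obey a uniform law of large numbers. (2) If $r\ge2$ and centred sums of $n$ such products are $O(\sqrt n)$ in $L_r$, the order $\sqrt\mu$ is guaranteed if and only if $1/q+1/r<1$ and $(r+2)(1-1/r)(1-2/s)>1$. (3) Under feedback this order cannot be improved, even for bounded i.i.d. regressors.

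KEY WORDS  Recursive least squares; Tracking; Feedback; Moment conditions; Martingale inequalities

## 1. INTRODUCTION

Let observations be generated by

$$y_t=\varphi_t^T\theta_{t-1}+e_t,\qquad \theta_t=\theta_{t-1}+\gamma w_t,\qquad t\ge1 \tag{1}$$

with regressors $\varphi_t\in\mathbb R^d$, disturbances $e_t,w_t$ and $\gamma\ge0$. The RLS algorithm with forgetting factor $\lambda=1-\mu$ tracks $\theta_t$ by

$$\hat\theta_t=\hat\theta_{t-1}+\mu P_t\varphi_t(y_t-\varphi_t^T\hat\theta_{t-1}),\qquad P_t=R_t^{-1},\qquad R_t=\lambda R_{t-1}+\mu\varphi_t\varphi_t^T \tag{2}$$

where $R_0>0$ is fixed and deterministic. Put $\tilde\theta_t=\theta_t-\hat\theta_t$, $S_t=E\varphi_t\varphi_t^T$, $\bar R_t=ER_t$ and $\bar P_t=\bar R_t^{-1}$. In practice the matrix $\Pi_t=E\tilde\theta_t\tilde\theta_t^T$ is replaced by the solution of

$$\hat\Pi_t=(I-\mu\bar P_tS_t)\hat\Pi_{t-1}(I-\mu\bar P_tS_t)^T+\mu^2R_e(t)\bar P_tS_t\bar P_t+\gamma^2R_w(t),\qquad \hat\Pi_0=\Pi_0 \tag{3}$$

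where $R_e(t)$ and $R_w(t)$ are the disturbance variances. The main theorem of Guo, Ljung and Priouret (Reference 1, Theorem 4) justifies this by the bound

$$\|\Pi_t-\hat\Pi_t\|\le c\sqrt\mu\,\big(\lambda^{2t}\|\tilde\theta_0\|_8^2+\sigma^2\big),\qquad \sigma^2\triangleq\mu+\gamma^2/\mu \tag{4}$$

under the conditions in the first row of Table I.

That theorem built on work of Ljung and Priouret [2]. Further stability results are due to Bittanti and Campi [3] and Guo [4]. Guo and Ljung [5] extended the approximation to a general family of algorithms. They assume higher moments and weak dependence with a rate $\phi(m)$, and obtain the factor $\min_{m\ge1}\{m\sqrt\mu+\phi(m)\}$ in place of $\sqrt\mu$. Aguech, Moulines and Priouret [6] developed higher-order expansions of the error. Mourtada [7] obtained precise risk bounds under fourth moment and small-ball conditions, for i.i.d. data without forgetting or drift. Zakharov and Shen [8] give tracking formulas for stationary channel models. To our knowledge it has not been determined which hypotheses the approximation (3) needs, nor whether $\sqrt\mu$ is its true accuracy under feedback.

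This paper addresses both questions. Table I shows some special cases of the results. In its last four rows the initial term decays as $\lambda^t$; the theorems also say when $\lambda^{2t}$ is available.

**Table I.** Orders of the moments assumed. Conditions $\mathcal M_r$ and (L) are defined in Section 2.

| | $P_t$ | $\varphi_t$ | $e_t,w_t$ | Averaging | Factor |
|---|---|---|---|---|---|
| Reference 1 | 8 | 32 | 16 | $\mathcal M_4$ | $\sqrt\mu$ |
| Corollary 1 | 2 | 6 | 3 | $\mathcal M_3$ | $\sqrt\mu$ |
| Corollary 1 | $>2$ | 4 | $>4$ | $\mathcal M_2$ | $\sqrt\mu$ |
| Theorem 3 | $q>1$ | $>2q/(q-1)$ | $>2$ | (L) | $o(1)$ |
| Theorem 4 (no feedback, $R_e$ constant) | 2 | 8 | 2 | $\mathcal M_4$ | $\mu$ |

Sections 2 and 3 bound the gains and the tracking error. Section 4 contains the approximation theorems and Section 5 the matching counterexamples.

We write $|x|$ for the Euclidean norm, $\|X\|$ for the operator norm and $\|X\|_p=(E\|X\|^p)^{1/p}$. The letter $c$ denotes positive constants depending only on $d$, $R_0$, and the exponents and constants in the hypotheses. They never depend on $t$, $\mu$ or $\gamma$.

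## 2. BOUNDS ON THE GAINS

Let $\{\mathcal F_t\}$ be a filtration. The first condition is that of Reference 1.

**(H)** $\tilde\theta_0\in L_2$ is $\mathcal F_0$-measurable, $\varphi_t$ is $\mathcal F_{t-1}$-measurable, and $e_t,w_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the means of $e_t$, $w_t$ and $e_tw_t$ vanish, while those of $e_t^2$ and $w_tw_t^T$ equal deterministic quantities $R_e(t)$ and $R_w(t)$.

**(A)** For finite exponents $q\ge1$, $r\ge1$, $s\ge2$ and some $\mu_0\in(0,1)$,

$$\sup_{0<\mu\le\mu_0}\ \sup_t\ \big(\|P_t\|_q+\|\varphi_t\|_{2r}+\|e_t\|_s+\|w_t\|_s\big)<\infty$$

We always take $\mu\le\mu_0$. The basic restriction on the exponents will be

$$1/q+1/r<1,\qquad s>2 \tag{5}$$

Put $X_t=\varphi_t\varphi_t^T-S_t$. We use two averaging conditions, the first again from Reference 1.

**($\mathcal M_r$)** $\ \|\sum_{k=j+1}^{j+n}X_k\|_r\le c\sqrt n$ for all $j\ge0$, $n\ge1$.

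**(L)** $\ \sup_j n^{-1}\|\sum_{k=j+1}^{j+n}X_k\|_1\to0$ as $n\to\infty$.

Assume (A) in the rest of this section and set $\Delta_t=R_t-\bar R_t$. By (2), $\|R_t\|_r\le c$ and

$$R_t\ge\lambda^{t-k}R_k,\qquad k\le t \tag{6}$$

Expanding the product gives

$$E[\Delta_tP_t\Delta_t]=\bar R_t(EP_t-\bar P_t)\bar R_t \tag{7}$$

so $\bar P_t\le EP_t\le cI$. Hence there are $c_0,c_1>0$ such that $\|\Delta_t\|\le c_0$ implies $\|P_t\|,\|R_t\|\le c_1$. The fluctuation of $R_t$ will be measured by

$$Q_t^2=\mu\sum_{k=1}^t\lambda^{2(t-k)}\|\Delta_k\|^2,\qquad D_t=\|\Delta_t\|+Q_t,\qquad \delta=\min\{1,\sup_t\|D_t\|_r\}$$

**Lemma 1**

(i) $\sup_t\|D_t\|_r\le c\sup_t\|\Delta_t\|_r^{1/2}$. In particular $\sup_t\|D_t\|_r\le c\delta$.

(ii) If $r\ge2$ and $\mathcal M_r$ holds, then $\delta\le c\sqrt\mu$.

(iii) (L) holds if and only if $\sup_t\|\Delta_t\|_1\to0$ as $\mu\to0$.

The proof is in Appendix I.

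Let $N=\lceil1/\mu\rceil$ and $c_2=\sup_{\mu\le\mu_0}\lambda^{-N}<\infty$. A *block* is an integer interval $J=(j,l]$ with $j\ge0$ and $l-j\le N$. Define the $\mathcal F_{k-1}$-measurable variables and events

$$h_k=\varphi_k^TP_k\varphi_k,\qquad g_k=1+|\varphi_k|^2+\|P_k\|(\|R_k\|+h_k),\qquad G_k=\{\|P_k\|,\|R_k\|\le c_1c_2\}$$

**Lemma 2**

If $1/q+1/r<1$, there are $b>1$ and $\epsilon>0$ such that for every block $J$:

(i) $\mu\sum_JEg_k^b\le c$;

(ii) $g_k1_{G_k}\le c(1+|\varphi_k|^2)$ and $\mu\sum_Jg_k1_{G_k}\le c$ a.s.;

(iii) $\mu\sum_JE[g_k1_{G_k^c}]\le c\delta^{1+\epsilon}$.

*Proof.* By (2) and (6), for $k\in J$,

$$\|P_k\|\le c_2\|P_j\|,\qquad \|R_k\|\le c_2\|R_l\|,\qquad \mu\sum_{j<i\le k}|\varphi_i|^2\le c_2\operatorname{tr}R_k \tag{8}$$

We use the determinant argument of Lai and Wei [9]. Since $\lambda^d\det R_{k-1}=(1-\mu h_k)\det R_k$,

$$H_J\triangleq\mu\sum_Jh_k\le-\sum_J\log(1-\mu h_k)\le d\log(c_2\|P_j\|\|R_l\|)$$

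As $E[\|P_j\|\|R_l\|]\le c$, every moment of $H_J$ is bounded uniformly in $J$ and $\mu$.

(i) Take $b=1+\kappa(r-1)$, with $\kappa>0$ so small that $b(1/q+1/r)\le1$ and $(b+r\kappa)/q+\kappa<1$. Then $|\varphi_k|^2$ and $\|P_k\|\|R_k\|$ are bounded in $L_b$. Hölder's inequality for sums gives $\mu\sum_Jh_k^b\le H_J^{1-\kappa}(\mu\sum_Jh_k^r)^\kappa$. Thus

$$\mu\sum_J(\|P_k\|h_k)^b\le c\|P_j\|^{b+r\kappa}H_J^{1-\kappa}\Big(\mu\sum_J|\varphi_k|^{2r}\Big)^\kappa$$

The right side has bounded mean by Hölder's inequality and the choice of $\kappa$.

(ii) The first bound is immediate. For the second, apply the last inequality in (8) at the largest $k\in J$ for which $G_k$ occurs.

(iii) By (8), every $G_k^c$ with $k\in J$ is contained in $B=\{\|\Delta_j\|>c_0\}\cup\{\|\Delta_l\|>c_0\}$, and $\Pr(B)\le c\delta^r$. Also

$$\mu\sum_Jg_k\le c(1+\|P_j\|)(1+H_J+\|\Delta_l\|)$$

With $\tau=1-1/q-1/r$, Hölder's inequality bounds the integral of this over $B$ by

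$$c\Pr(B)^{1/r+\tau/2}+c\delta\Pr(B)^\tau\le c\delta^{1+r\tau/2}\qquad\square$$

## 3. MOMENTS OF THE TRACKING ERROR

From (1) and (2),

$$R_t\tilde\theta_t=\lambda R_{t-1}\tilde\theta_{t-1}-\mu\varphi_te_t+\gamma R_tw_t \tag{9}$$

As in Reference 1, let $\bar\theta_t$ solve (9) with $\bar R$ in place of $R$ and $\bar\theta_0=\tilde\theta_0$. Under (H), $E\bar\theta_t\bar\theta_t^T=\hat\Pi_t$. Write

$$\tilde\theta_t=\lambda^tP_tR_0\tilde\theta_0+z_t,\qquad \bar\theta_t=\lambda^t\bar P_tR_0\tilde\theta_0+\bar z_t$$

Since $\lambda^t\|P_t\|\le\|P_0\|$ by (6), for every $a\in[0,2]$ we have

$$|\lambda^tP_tR_0\tilde\theta_0|^2+|\lambda^t\bar P_tR_0\tilde\theta_0|^2\le c\lambda^{at}(1+\|P_t\|^a)|\tilde\theta_0|^2 \tag{10}$$

Reference 1 estimates $P_t$ and $R_t\tilde\theta_t$ separately, which uses up moments. We instead rescale $z_t$ so that its recursion becomes a contraction, and apply the following lemma, proved in Appendix II.

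**Lemma 3**

Let $\Psi_k$ be $\mathcal F_{k-1}$-measurable square matrices with $\|\Psi_k\|\le1$, let $\Psi(l,k)=\Psi_l\cdots\Psi_{k+1}$, and let $\{\eta_k\}$ be martingale differences. For $p\ge2$ there is $C_p$, depending only on $p$, such that

$$\Big\|\sum_{k=j+1}^l\Psi(l,k)\eta_k\Big\|_p^2\le C_p\Big\|\sum_{k=j+1}^lE\big[|\eta_k|^2\mid\mathcal F_{k-1}\big]\Big\|_{p/2}+C_p\Big(\sum_{k=j+1}^lE|\eta_k|^p\Big)^{2/p}$$

**Theorem 1**

Under (H), (A) and (5) there is $p>2$ such that $\|z_t\|_p+\|\bar z_t\|_p\le c\sigma$ for all $t$.

*Proof.* Let $v_t$ denote either $\sigma^{-1}\|P_t\|^{1/2}R_t^{1/2}z_t$ or $\sigma^{-1}\bar R_t\bar z_t$. Then $|z_t|$, respectively $|\bar z_t|$, is at most $c\sigma|v_t|$. Put $\zeta_t^2=e_t^2+|w_t|^2$. We claim that in both cases $v_t=\Psi_tv_{t-1}+\xi_t$, where $\Psi_t$ is predictable, $\xi_t$ is a martingale difference, and

$$\|\Psi_t\|\le1,\qquad E\|\Psi(t,k)\|^2\le c\lambda^{t-k},\qquad |\xi_t|^2\le c\mu g_t\zeta_t^2 \tag{11}$$

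In the second case $\Psi_t=\lambda I$, and the claim follows from $\mu^2+\gamma^2=\mu\sigma^2$. In the first case (9) gives

$$\Psi(t,k)=\lambda^{t-k}\Big(\frac{\|P_t\|}{\|P_k\|}\Big)^{1/2}R_t^{-1/2}R_k^{1/2},\qquad \xi_t=\frac{\|P_t\|^{1/2}}{\sigma}\big(\gamma R_t^{1/2}w_t-\mu R_t^{-1/2}\varphi_te_t\big)$$

The bound on $\xi_t$ follows as before. By (6),

$$\|\Psi(t,k)\|^2\le\lambda^{t-k}\|P_t\|/\|P_k\|\le\min\{1,\lambda^{t-k}\|P_t\|\|R_k\|\}$$

which completes the proof of (11).

For any martingale differences $\eta$ define

$$v_t[\eta]=\sum_{k=1}^t\Psi(t,k)\eta_k,\qquad V_p(\eta)=\sup_{J=(j,l]}\Big\|\sum_{k\in J}\Psi(l,k)\eta_k\Big\|_p$$

where the supremum is over blocks. Let $2\le p<p'$ and $1/p''=1/p-1/p'$. By (11), $\|\Psi(t,t-iN)\|_{p''}\le c\exp(-i/p'')$. Splitting $(0,t]$ into blocks ending at the times $t-iN$ and using Hölder's inequality, we obtain

$$\|v_t[\eta]\|_p\le cV_{p'}(\eta),\qquad 2\le p<p' \tag{12}$$

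For any $b>1$ define $p(b)\in(2,\min\{2b,s\})$ by $1-2/p(b)=(1-1/b)(1-2/s)$. With $\vartheta=(p(b)-2)/(s-2)$ and $f\ge0$,

$$(f\zeta_k^2)^{p(b)/2}=(f^b\zeta_k^2)^{1-\vartheta}(\zeta_k^s)^\vartheta\le f^b\zeta_k^2+\zeta_k^s$$

The conditional variances are bounded by (H) and (A). So, if $f$ is $\mathcal F_{k-1}$-measurable,

$$E(f\zeta_k^2)^{p(b)/2}\le c(1+Ef^b) \tag{13}$$

Now take $b$ from Lemma 2 and $p_1=p(b)$. Lemma 3, (11), (13) and Lemma 2(i) give

$$V_{p_1}(\xi)^2\le c\sup_J\Big\{\Big\|\mu\sum_Jg_k\Big\|_b+\Big(\mu^{p_1/2}\sum_J(1+Eg_k^b)\Big)^{2/p_1}\Big\}\le c \tag{14}$$

Since $v_t=v_t[\xi]$, (12) proves the theorem for any $p\in(2,p_1)$. □

The next lemma is the central estimate. It limits the share of the mean square error that a small set of outcomes can carry, even when that set depends on the disturbances. Put

$$\alpha^*=(1-1/r)(1-2/s)$$

**Lemma 4**

Assume (H), (A) and (5), and let $0<\alpha<\alpha^*$. Every random variable $\omega\in[0,1]$ with $\|\omega\|_r\le\delta$ satisfies

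$$E\big[\omega(|z_t|^2+|\bar z_t|^2)\big]\le c\sigma^2\big[\delta+(\mu\delta^r)^\alpha\big]$$

*Proof.* We may assume $\delta>0$, and it suffices to bound $E[\omega|v_t|^2]$. Put $\nu=\mu\delta^r$, $p_0=2r/(r-1)$ and $m=p(r)$, so that $1-2/m=\alpha^*$. By (11), (13) and Lemma 2(ii), on each block

$$\sum_JE\big[|\xi_k|^21_{G_k}\mid\mathcal F_{k-1}\big]\le c,\qquad \sum_JE\big[|\xi_k|^m1_{G_k}\big]\le c\mu^{m/2-1} \tag{15}$$

If $m>p_0$, set $x=\infty$. Otherwise define $x$ by $x^m\delta^r=\mu^{m/2-1}$, which is equivalent to $x^2\delta^r=\nu^{\alpha^*}$. Let

$$C_k=G_k\cap\{|\xi_k|\le x\},\qquad \xi_k'=\xi_k1_{C_k}-E[\xi_k1_{C_k}\mid\mathcal F_{k-1}],\qquad \xi_k''=\xi_k-\xi_k'$$

Then $\xi_k''$ has the same form as $\xi_k'$, with $C_k^c$ in place of $C_k$. Centring multiplies conditional $p$th moments by at most $2^p$.

*The part $\xi'$.* For any $p>p_0$, Hölder's inequality and (12) give

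$$E\big[\omega|v_t[\xi']|^2\big]\le\delta\|v_t[\xi']\|_{p_0}^2\le c\delta V_p(\xi')^2$$

If $m>p_0$, take $p=m$. Lemma 3 and (15) then give the bound $c\delta$. If $m\le p_0$, take $p>p_0$ with $2/p_0-2/p\le\alpha^*-\alpha$. By (15), $\sum_JE|\xi_k'|^p\le cx^p\delta^r$. Since $\nu\le\delta^r\le1$, Lemma 3 gives

$$\delta V_p(\xi')^2\le c\delta(1+x^2\delta^{2r/p})=c\delta+c\nu^{\alpha^*}(\delta^r)^{-(2/p_0-2/p)}\le c(\delta+\nu^\alpha)$$

*The part $\xi''$.* On a block, the events $G_k^c$ contribute at most $c\delta^{1+\epsilon}$ to $\sum_JE|\xi_k''|^2$, by Lemma 2(iii). The events $G_k\cap\{|\xi_k|>x\}$ are empty if $x=\infty$, and otherwise contribute at most $cx^2\delta^r$, by (15). Hence

$$V_2(\xi'')^2\le c(\delta^{1+\epsilon}+\nu^{\alpha^*})$$

Also $V_{p_1}(\xi'')\le c$, by the calculation in (14). Interpolating between $L_2$ and $L_{p_1}$ and using (12), we get for every $\kappa\in(0,1)$

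$$E|v_t[\xi'']|^2\le c(\delta^{1+\epsilon}+\nu^{\alpha^*})^{1-\kappa}$$

For small enough $\kappa$ this is at most $c(\delta+\nu^\alpha)$. Since $\omega\le1$, the lemma follows. □

## 4. APPROXIMATION OF THE ERROR COVARIANCE

The main theorem needs no averaging or mixing condition.

**Theorem 2**

Assume (H), (A) and (5). Let $0<\alpha<\alpha^*$, and let $a\in[0,2]$ and $u\in(2,\infty]$ satisfy $a/q+1/r+2/u\le1$. Then for all $t$, $\gamma$ and $\mu\le\mu_0$,

$$\|\Pi_t-\hat\Pi_t\|\le c\big[\delta+(\mu\delta^r)^\alpha\big]\big(\lambda^{at}\|\tilde\theta_0\|_u^2+\sigma^2\big)$$

*Proof.* By (9), $R_t\tilde\theta_t-\bar R_t\bar\theta_t=M$, where $M=\gamma\sum_{k=1}^t\lambda^{t-k}\Delta_kw_k$. Therefore

$$\tilde\theta_t-\bar\theta_t=\bar P_t(M-\Delta_t\tilde\theta_t) \tag{16}$$

Put $U=|\tilde\theta_t|+|\bar\theta_t|$ and $\omega=\min\{1,D_t\}$, so that $\|\omega\|_r\le\delta$. Note that $M=0$ when $Q_t=0$, and read $0/0$ as zero. Then

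$$\|\tilde\theta_t\tilde\theta_t^T-\bar\theta_t\bar\theta_t^T\|\le|\tilde\theta_t-\bar\theta_t|\,U\le c\big(|M|^2/Q_t+\omega U^2\big) \tag{17}$$

Indeed, on $\{D_t>1\}$ the middle term is at most $U^2=\omega U^2$. On $\{D_t\le1\}$ we use (16) and $|M|U\le|M|^2/Q_t+Q_tU^2$.

For the first term in (17) we use a device familiar from proofs of the Burkholder–Davis–Gundy inequalities (see Garsia [10]). Let $M_{(k)}$ and $Q_{(k)}^2$ be the sums of the first $k$ terms of $M$ and $Q_t^2$. The sequence $Q_{(k)}$ is predictable and non-decreasing, so

$$E\Big[\frac{|M_{(k)}|^2}{Q_{(k)}}\Bigm|\mathcal F_{k-1}\Big]\le\frac{|M_{(k-1)}|^2}{Q_{(k-1)}}+\frac{c\gamma^2}{\mu}\,\frac{Q_{(k)}^2-Q_{(k-1)}^2}{Q_{(k)}}$$

The last fraction is at most $2(Q_{(k)}-Q_{(k-1)})$. Summing over $k$ gives $E[|M|^2/Q_t]\le c\sigma^2EQ_t\le c\sigma^2\delta$.

By (10) and Hölder's inequality, the initial condition contributes at most $c\delta\lambda^{at}\|\tilde\theta_0\|_u^2$ to $E[\omega U^2]$. Lemma 4 bounds the remaining part. □

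Combining Theorem 2 with Lemma 1(ii) gives the following rates.

**Corollary 1**

In addition to the conditions of Theorem 2, let $r\ge2$ and let $\mathcal M_r$ hold. Put $\beta=(1+r/2)\alpha^*$. If $\beta>1/2$, then

$$\|\Pi_t-\hat\Pi_t\|\le c\sqrt\mu\,\big(\lambda^{at}\|\tilde\theta_0\|_u^2+\sigma^2\big)$$

If $\beta\le1/2$, the same holds with $\mu^{\beta'}$ in place of $\sqrt\mu$, for every $\beta'<\beta$.

We next identify the regressors for which the approximation is asymptotically valid.

**Theorem 3**

Fix a regressor process for which $\|P_t\|_q$ and $\|\varphi_t\|_{2r}$ are bounded as in (A), with $1/q+1/r<1$. Fix $s>2$ and $C\ge1$. The following are equivalent.

(i) Condition (L) holds.

(ii) There is a function $\varepsilon(\mu)$, tending to zero with $\mu$, such that

$$\|\Pi_t-\hat\Pi_t\|\le\varepsilon(\mu)\big(\lambda^t\|\tilde\theta_0\|_\infty^2+\sigma^2\big)$$

for all $t$ and $\gamma$ and all systems with these regressors that satisfy (H) and $\sup_k(\|e_k\|_s+\|w_k\|_s)\le C$.

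*Proof.* Assume (i) and choose $r'\in(1,r)$ with $1/q+1/r'<1$. Lemma 1(iii) and interpolation give $\sup_t\|\Delta_t\|_{r'}\to0$. Now (ii) follows from Lemma 1(i) and Theorem 2, with $r'$ in place of $r$, $a=1$ and $u=\infty$.

Assume (ii). Fix $\eta\in(0,1)$, $\mu$ and $t$, and let $n$ be the least integer with $\lambda^n\le\eta$. Take $\gamma=0$ and $w=0$. Let $e_k=\pm\lambda^{(n-t+k)/2}$ for $\max\{t-n,0\}<k\le t$, and $e_k=0$ otherwise. If $t\le n$, let $\tilde\theta_0$ be $(\mu\lambda^{n-t}P_0)^{1/2}$ times a vector of signs; otherwise let $\tilde\theta_0=0$. All signs are fair and independent of each other and of the regressors. By (9),

$$\Pi_t=\mu\lambda^nEP_t\quad(t\le n),\qquad \Pi_t=\mu\lambda^nE[P_t-\lambda^nP_tR_{t-n}P_t]\quad(t>n)$$

The same formulas hold for $\hat\Pi_t$ with $\bar P$ and $\bar R$. By (6),

$$E\|\lambda^nP_tR_{t-n}P_t\|\le E\big[\|P_t\|\min\{1,\eta\|P_t\|\|R_{t-n}\|\}\big]\le c\eta^{1-1/q}$$

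and the barred counterpart is at most $c\eta$. Since $\lambda^n\ge\lambda\eta$, (ii) implies

$$\sup_t\|EP_t-\bar P_t\|\le c\varepsilon(\mu)/\eta+c\eta^{1-1/q}$$

As $\eta$ is arbitrary, the left side tends to zero with $\mu$. Finally $\|\Delta_t\|^2\le\|R_t\|\operatorname{tr}(\Delta_tP_t\Delta_t)$, so the Schwarz inequality and (7) give $\|\Delta_t\|_1^2\le c\|EP_t-\bar P_t\|$. Lemma 1(iii) yields (L). □

**Corollary 2**

Assume (H), and let $\varphi_t,e_t,w_t$ be bounded in $L_p$ for some $p>2$. Let $\{\varphi_t\}$ be $\phi$-mixing, at any rate, with $\inf_t\lambda_{\min}(S_{t+1}+\dots+S_{t+h})>0$ for some $h$. Then the bound in Theorem 3(ii) holds for all small $\mu$.

*Proof.* For such regressors, Theorem 2 of Reference 1 states that for each $q$ there is $\mu_0$ with $\sup_{\mu<\mu_0}\sup_t\|P_t\|_q<\infty$. Take $r=p/2$ and $q$ large. To check (L), truncate $X_k$ at a high level and centre both parts. The tail part is uniformly small in $L_1$. The covariances of the bounded part tend to zero with the lag, uniformly in time, by mixing. □

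Without feedback the rate improves to $\mu$, and no mixing condition is needed.

**Theorem 4**

Assume (H), (A) and $\mathcal M_r$, with $s=2$ and $1/q+2/r\le1$. Let $R_e(t)=R_e$ be constant and let $\{\varphi_t\}$ be independent of $(\tilde\theta_0,\{e_t\},\{w_t\})$. If $a\in[0,2]$ and $a/q+2/r\le1$, then

$$\|\Pi_t-\hat\Pi_t\|\le c\mu\Sigma,\qquad \Sigma\triangleq\lambda^{at}\|\tilde\theta_0\|_2^2+\sigma^2$$

*Proof.* Conditioning on the regressors gives $\Pi_t=E[P_tWP_t]$, where

$$W=\lambda^{2t}R_0\Pi_0R_0+\sum_{k=1}^t\lambda^{2(t-k)}\big(\mu^2R_e\varphi_k\varphi_k^T+\gamma^2R_kR_w(k)R_k\big)$$

Substitute $R_k=\bar R_k+\Delta_k$ and $\mu X_k=\Delta_k-\lambda\Delta_{k-1}$, and write $W=W_0+W_1+W_2$ with $W_i$ of degree $i$ in the $\Delta_k$. Then $\hat\Pi_t=\bar P_tW_0\bar P_t$ and $\|W_0\|\le c\Sigma$. The part of $W_1$ containing $R_e$ equals $\mu R_e(\Delta_t-\mu\sum_{k<t}\lambda^{2(t-k)-1}\Delta_k)$. By the Schwarz inequality, $\|W_i\|\le c\sigma^2D_t^i$ for $i=1,2$. The matrix

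$$\Lambda=\bar P_tW_1\bar P_t-\bar P_t\Delta_t\hat\Pi_t-\hat\Pi_t\Delta_t\bar P_t$$

has mean zero.

Let $B=\{D_t>c_0\}$. Outside $B$ we have $P_t=\bar P_t-\bar P_t\Delta_t\bar P_t+O(D_t^2)$, so $\|P_tWP_t-\hat\Pi_t-\Lambda\|\le c\Sigma D_t^2$. On $B$ we have $\|\hat\Pi_t+\Lambda\|\le c\Sigma D_t^2$. Since $ED_t^2\le c\mu$, it remains to bound $E[\|P_tWP_t\|1_B]$.

We have $\mu\sum_k\lambda^{2(t-k)}\varphi_k\varphi_k^T\le R_t$ and $\lambda^{t-k}R_kR_w(k)R_k\le c\|R_k\|R_t$. With (10) these give

$$\|P_tWP_t\|\le c\lambda^{at}\|P_t\|^a\|\tilde\theta_0\|_2^2+c\sigma^2\|P_t\|\Big(1+\mu\sum_k\lambda^{t-k}\|\Delta_k\|\Big)$$

Since $\Pr(B)\le c\mu^{r/2}$, Hölder's inequality bounds the integral over $B$ by $c\Sigma[\Pr(B)^{2/r}+\sqrt\mu\Pr(B)^{1/r}]\le c\Sigma\mu$. □

**Remarks and discussion**

(a) The hypotheses of Theorem 4 in Reference 1 imply those of Corollary 1 with $(q,r,s)=(8,4,16)$, $a=2$ and $u=4$. Inequality (4), with its initial term unchanged, already holds for $(q,r,s)=(5,3,3)$.

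(b) Under (5) the choice $a=1$ is always allowed, with some finite $u$.

(c) Theorems 1 and 2 were proved for each $\mu$ separately. The signals may therefore depend on $\mu$ and $\gamma$, as they do in adaptive control, provided that the bound in (A) is uniform.

## 5. SHARPNESS OF THE CONDITIONS

The following systems are constructed in Appendix III. Each has $\tilde\theta_0=0$ and signals $\varphi,e,w$ that do not depend on $\mu$.

**Theorem 5**

(i) There is a scalar system with $\gamma=0$ that satisfies (H), in which $\{\varphi_t\}$ is i.i.d. with $\varphi_t^2\in\{1/2,3/2\}$ and $\{e_t\}$ is i.i.d. with values $\pm1$, such that for all small $\mu$

$$\limsup_{t\to\infty}|\Pi_t-\hat\Pi_t|\ge c\mu^{3/2}$$

(ii) Let $q\ge1$, $r>1$ and $1/q+1/r\ge1$. There is a system with $d=2$ that satisfies (H), (L), (A) for every $s$, and $\mathcal M_r$ if $r\ge2$, such that $\sup_t\|\Pi_t\|=\infty$ for all $\mu\le\mu_0$ and $\gamma>0$.

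(iii) Let $q\ge1$, $r\ge2$, $s\ge2$ and $\beta=(1+r/2)\alpha^*\le1/2$. There is a scalar system with $\gamma=0$ that satisfies (H), (A) and $\mathcal M_r$, such that for all small $\mu$

$$\limsup_{t\to\infty}(\Pi_t-\hat\Pi_t)\ge c\mu^{1+\beta}[\log(1/\mu)]^{1-\beta}$$

The system in (i) meets all hypotheses of Reference 1, so the factor $\sqrt\mu$ in (4) is optimal. Part (ii), and part (iii) with $s=2$, show that neither inequality in (5) can be relaxed to an equality. Part (iii) also shows that the exponent $\beta$ in Corollary 1 is exact. Since $\hat\Pi_t$ is bounded in $t$ under (A), Corollary 1 and Theorem 5 give the following characterization.

**Corollary 3**

Let $q\ge1$, $r\ge2$ and $s\ge2$. A bound $\|\Pi_t-\hat\Pi_t\|\le c\sqrt\mu(\mu+\gamma^2/\mu)$ holds for every system, of any dimension, that satisfies (H), (A), $\mathcal M_r$ and $\tilde\theta_0=0$ if and only if

$$\frac1q+\frac1r<1\qquad\text{and}\qquad (r+2)\Big(1-\frac1r\Big)\Big(1-\frac2s\Big)>1$$

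## 6. CONCLUSIONS

The principal result is Theorem 2, with its converses in Theorems 3 and 5. For persistently exciting $\phi$-mixing regressors, any moment above the second is enough to justify the recursion (3). The accuracy $\sqrt\mu$ requires the two inequalities of Corollary 3, and feedback can prevent any better accuracy.

The characterization concerns the family of conditions (A) and $\mathcal M_r$ with a common exponent $r\ge2$. Extra regressor moments could change the thresholds. We do not claim that the exponents $a$ and $u$ in the initial term are optimal, and we have not studied how the constants depend on $d$.

## APPENDIX I: PROOF OF LEMMA 1

(i) By (6) and its expectation, $\lambda^{t-k}\|\Delta_k\|\le\|R_t\|+\|\bar R_t\|$. Hence

$$Q_t^2\le(\|R_t\|+\|\bar R_t\|)\,\mu\sum_k\lambda^{t-k}\|\Delta_k\|$$

The Schwarz inequality gives $\|Q_t\|_r^2\le c\sup_k\|\Delta_k\|_r$. Both assertions follow because $\|\Delta_k\|_r\le c$.

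(ii) Put $X_k=0$ for $k\le0$. Comparing coefficients gives the summation by parts formula (compare Reference 1, Lemma 4)

$$\Delta_t=\mu^2\sum_{n\ge1}\lambda^{n-1}(X_t+\dots+X_{t-n+1}) \tag{18}$$

Under $\mathcal M_r$ this yields $\|\Delta_t\|_r\le c\sqrt\mu$. Minkowski's inequality in $L_{r/2}$ gives $\|Q_t\|_r\le\sup_k\|\Delta_k\|_r$.

(iii) Under (L), for each $\eta>0$ the bracket in (18) has $L_1$-norm at most $\eta n+c_\eta$. So $\|\Delta_t\|_1\le\eta+c_\eta\mu$. For the converse, take $\mu=1/n$ in

$$\mu\sum_{k=j+1}^{j+n}X_k=\Delta_{j+n}-\Delta_j+\mu\sum_{k=j}^{j+n-1}\Delta_k\qquad\square$$

## APPENDIX II: PROOF OF LEMMA 3

For $\Psi_k\equiv I$ the assertion is the Burkholder–Rosenthal inequality, whose constant in Euclidean space does not depend on the dimension (Pinelis [11], Theorem 4.1). We reduce to this case by the dilation of Halmos [12].

Take $j=0$ and consider $l+1$ copies of $\mathbb R^d$, numbered $0,\dots,l$. Let $O_k$ act on copies $0$ and $k$ by the orthogonal matrix

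$$\begin{pmatrix}\Psi_k&(I-\Psi_k\Psi_k^T)^{1/2}\\(I-\Psi_k^T\Psi_k)^{1/2}&-\Psi_k^T\end{pmatrix}$$

and as the identity on the others. Define $Y_0=0$ and $Y_k=O_kY_{k-1}+(\eta_k,0,\dots,0)$. Component $k$ of $Y_{k-1}$ is zero, so component $0$ of $Y_l$ equals $\sum_k\Psi(l,k)\eta_k$.

Since the $O_k$ are predictable, $(O_k\cdots O_1)^TY_k$ is a martingale. Its increments have lengths $|\eta_k|$ and its final value has length $|Y_l|$. The cited inequality applied to this martingale proves the lemma. □

## APPENDIX III: PROOF OF THEOREM 5

Throughout, $R_0=I$ and $\mu_0\in(0,1)$ is fixed. In parts (i) and (iii), $w=0$.

### Part (i)

Let $\chi_0,\chi_1,\dots$ be independent fair signs and put $\varphi_t=(1+\chi_{t-1}/2)^{1/2}$. Partition time into episodes of lengths $2n$, with $n$ odd and every odd $n$ occurring infinitely often.

In the first half of an episode, let the $e_t$ be further independent fair signs and put $\epsilon_t=0$. In the second half, let $\epsilon_t$ be the sign of the sum of $e_k$ over the first half, and put $e_t=\epsilon_t\chi_t$. Take $\mathcal F_t=\sigma\{\chi_k,e_k:k\le t\}$. Given $\mathcal F_{t-1}$, the sign $e_t$ is fair and $\chi_te_t$ has mean $\epsilon_t$. Thus $\{e_t\}$ is i.i.d. and (H) holds.

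Here $\bar R_t=1$ and $|\Delta_t|\le1/2$. With $Z_t=-\bar\theta_t$ we have

$$Z_t=\lambda Z_{t-1}+\mu\varphi_te_t,\qquad \Delta_{t+1}=\lambda\Delta_t+\mu\chi_t/2$$

Both have $L_4$-norm $O(\sqrt\mu)$ by Lemma 3. Hence

$$\Pi_t-\hat\Pi_t=E\big[Z_t^2\{(1+\Delta_t)^{-2}-1\}\big]=-2E[\Delta_tZ_t^2]+O(\mu^2) \tag{19}$$

Put $f_t=E[\Delta_{t+1}Z_t^2]$. Since $E[\Delta_t\varphi_t^2]=\mu/4$, conditioning on $\mathcal F_{t-1}$ gives

$$f_t=\lambda^3f_{t-1}+\lambda\mu^3/4+\lambda\mu^3\sum_{k<t}\lambda^{t-1-k}E[\epsilon_t\varphi_t\varphi_ke_k],\qquad f_0=0$$

The sum vanishes in first halves. Let $t$ lie in the second half of an episode of length $2n$, and consider $E[\epsilon_t\varphi_t\varphi_ke_k]$.

- If $k$ precedes the episode, it is zero, because $\epsilon_t$ is a fair sign independent of the other factors.
- If $k$ lies in the second half, it equals $E[\varphi_t\varphi_k\chi_k]$. This is zero for $k<t-1$ and positive for $k=t-1$.
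- If $k$ lies in the first half, it equals $E[\varphi_t\varphi_k]E[\epsilon_te_k]$. By symmetry, $nE[\epsilon_te_k]$ is the mean absolute value of a sum of $n$ independent fair signs. So the product is at least $cn^{-1/2}$.

All driving terms are therefore non-negative. If $1/\mu\le n\le3/\mu$, then at the last instant $t$ of the episode $f_t\ge c\mu^3n^2n^{-1/2}\ge c\mu^{3/2}$. Finally $E[\Delta_{t+1}Z_{t+1}^2]=\lambda^2f_t+\mu^3/4$, so (19) at time $t+1$ proves the claim.

### Common features of parts (ii) and (iii)

Time is divided into independent cycles of deterministic lengths. For $r\ge2$, independent centred variables satisfy the Marcinkiewicz–Zygmund bound $\|\sum Z_i\|_r^2\le c\sum\|Z_i\|_r^2$. It is therefore enough to check $\mathcal M_r$ within a cycle, with a uniform constant.

The disturbance has the form $m_t\chi_t$, where the $\chi_t$ are independent fair signs, independent of the magnitudes $m_t\ge0$ and of the regressors. Given the magnitudes and regressors, the contributions of different instants to $\tilde\theta_t$ are then orthogonal.

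### Part (ii)

*Construction.* Let $u_1,u_2$ be the coordinate vectors and let $\psi_t$ alternate between them. Take $e=0$ and $w_t=m_t\chi_tu_1$. An instant is *nominal* if $\varphi_t=\psi_t$ and $m_t=1$. Cycle $n$ consists of an episode of length $n^3+n+1$, followed by twice as many nominal instants. Put

$$p=\exp(-n^2),\qquad K=p^{-1/q},\qquad L=(n/p)^{1/r},\qquad x^2=(1-\mu_0)^{-qn}$$

With probability $1-p$ the episode is nominal. Otherwise it is *active*, and a time $\tau$ is chosen uniformly among its positions $n^3+1,\dots,n^3+n$. In an active episode set

$$\varphi_t=K^{-1/2}\psi_t\ \ (t<\tau),\qquad \varphi_\tau=\sqrt L\,u_1,\qquad \varphi_{\tau+1}=\sqrt L\,u_1+K^{-1/2}u_2$$

Let $m_\tau=x$ with probability $x^{-2}$ and $m_\tau=0$ otherwise. All other magnitudes equal one. After $\tau+1$, until the episode ends, put $\varphi_t=0$ if $m_\tau=x$ and $\varphi_t=\psi_t$ otherwise.

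*Hypotheses.* Let $\mathcal F_0$ reveal the active episodes and their times $\tau$, and let $m_t,\chi_t$ be revealed at time $t$. Then (H) holds with $R_w=u_1u_1^T$. For each $s$, $E|w_t|^s\le1+px^{s-2}\le c$.

Over any $i$ consecutive instants of a cycle, the sum of $\|\varphi_t\varphi_t^T-\psi_t\psi_t^T\|$ has $L_r$-norm at most

$$cn^3p^{1/r}+cL(pi/n)^{1/r}\le ci^{1/r}$$

This bounds $\|\varphi_t\|_{2r}$ and gives $\mathcal M_r$ for $r\ge2$. The sum over the whole cycle has mean at most $cp(n^3+L)$. This is summable in $n$, which gives (L).

An even number $i$ of nominal instants adds at least $\frac\lambda2(1-\lambda^i)I$ to the discounted previous value of $R$. A cycle of length $l$ thus adds at least $\frac\lambda4(1-\lambda^l)I$, so $R\ge\frac\lambda4I$ at the start of every cycle.

Likewise, during a run with $\varphi_t\varphi_t^T\ge\kappa\psi_t\psi_t^T$, the least eigenvalue of $R$ stays above $\lambda/2$ times the smaller of $\kappa$ and its initial value. Any other instant reduces it by at most a factor $\lambda$. Within cycle $n$, $\|P_t\|$ is therefore at most $c$ if the episode is nominal, $cK$ if $m_\tau=0$, and $cK(1-\mu_0)^{-n}$ if $m_\tau=x$. Consequently

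$$E\|P_t\|^q\le c\big(1+pK^q+px^{-2}K^q(1-\mu_0)^{-qn}\big)\le c$$

*Divergence.* Fix $\mu$ and take $n$ so large that $\lambda^{n^3}\le1/K$. Consider the event that episode $n$ is the first active one and $m_\tau=x$. Its probability is at least $px^{-2}/2$. On it, $P_\tau$ is diagonal, with $\mu L(P_\tau)_{11}\le1$ and $\pi\triangleq\mu(P_\tau)_{22}/K\ge\mu/2$. The error is propagated from $\tau$ to $\tau+1$ by

$$\Phi=I-\frac{\mu P_\tau\varphi_{\tau+1}\varphi_{\tau+1}^T}{\lambda+\mu\varphi_{\tau+1}^TP_\tau\varphi_{\tau+1}},\qquad |\Phi_{21}|\ge\frac{\pi\sqrt{KL}}{2+\pi}\ge\frac{\mu\sqrt{KL}}5$$

and by the identity from then until the last instant $t$ of the episode. Keeping only the contribution of $w_\tau$, we obtain

$$\operatorname{tr}\Pi_t\ge\gamma^2\mu^2pKL/50\ge\gamma^2\mu^2n^{1/r}/50$$

because $1/q+1/r\ge1$. This is unbounded in $n$.

### Part (iii)

*Construction.* Take $e_t=m_t\chi_t$, and call an instant nominal if $\varphi_t=m_t=1$. A cycle with parameter $T$ consists of $T^2$ nominal instants, an episode of length $T$, and $T$ further nominal instants. Every integer $T\ge2$ is used infinitely often. Put

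$$x^s=T^{1+r/2},\qquad Y^r=x^{s-2},\qquad K^q=T^{r/2}$$

Then $Y^{1-r}=T^{-\beta}$ and $1\le Y\le\sqrt T$.

Mark the instants of the episode independently with probability $Y^{-r}$. Initially, unmarked instants are nominal and marked ones are *spikes*. At a spike $\varphi_t=\sqrt Y$, and $m_t=x$ with probability $x^{-2}$ (an *outlier*), while $m_t=0$ otherwise. After the first outlier, put $\varphi_t=K^{-1/2}$ and $m_t=1$ for the rest of the episode.

*Hypotheses.* Reveal the mark of $t$ at time $t-1$, and $m_t,\chi_t$ at time $t$. Then (H) holds with $R_e=1$. Each of $E|e_t|^s$, $E\varphi_t^{2r}$ and $E\varphi_t^2$ is at most 2. If no outlier has yet occurred, the next instant is one with probability $Y^{-r}x^{-2}=x^{-s}$. So an episode contains an outlier with probability at most $T^{-r/2}\le1/2$.

Since $1-\lambda^T\ge\frac12(1-\lambda^{2T})$, induction gives $R\ge1/2$ at the start of every cycle and episode. Within a cycle, $P_t\le2$ if there is no outlier and $P_t\le2K$ otherwise. Hence $EP_t^q\le2^{q+1}$.

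Let $\psi_t^2$ equal $Y$ at marked instants and 1 elsewhere. These variables are independent and bounded in $L_r$. The difference $|\varphi_t^2-\psi_t^2|$ is at most $\psi_t^2$. It vanishes unless an outlier occurred earlier in the same episode, an event independent of $\psi_t$. A sum of $i$ consecutive $X_t$ within a cycle therefore has $L_r$-norm at most $c\sqrt i+c\min\{i,T\}T^{-1/2}\le c\sqrt i$. This proves $\mathcal M_r$.

*Lower bound.* For small $\mu$ choose $T=\lceil(r/8q)\mu^{-1}\log(1/\mu)\rceil$. Then $T\ge1/\mu$ and $\mu Y\le1$. Since $\lambda\ge\exp(-2\mu)$, also

$$\lambda^T\ge c\mu^{r/(4q)}\ge\mu^{r/(2q)}\ge1/K$$

Let $t$ be the last instant of any episode of this length. By orthogonality,

$$\Pi_t=\mu^2\sum_{k\le t}\lambda^{2(t-k)}E[P_t^2\varphi_k^2m_k^2],\qquad \hat\Pi_t=\mu^2\sum_{k\le t}\lambda^{2(t-k)}\bar P_t^2E\varphi_k^2$$

We bound two disjoint contributions to $\Pi_t$ from below.

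First consider outliers at instants $k$ of this episode. Since $ER_{k-1}\le2$, with probability at least $1/4$ the episode has no outlier before $k$ and $R_{k-1}\le8$. Given this event, $k$ is an outlier with probability $x^{-s}$, and then

$$R_t\le\lambda^{t-k}(R_{k-1}+\mu Y)+1/K\le10\lambda^{t-k}$$

These outcomes contribute at least $\mu^2Tx^{2-s}Y/400=\mu^2T^{1-\beta}/400$.

Next consider outcomes for which $k$ is not a spike, so that $m_k=1$ and $\varphi_k^2\le1$. Convexity gives $P_t^2\ge\bar P_t^2-2\bar P_t^3|\Delta_t|$, and $E|\Delta_t|\le c\sqrt\mu$ by Lemma 1. The part of $E\varphi_k^2$ due to spikes is at most $T^{-\beta}$ in this episode, zero at the preceding $T^2$ instants, and at most one earlier. These outcomes therefore contribute at least

$$\hat\Pi_t-c\mu\big(\sqrt\mu+T^{-\beta}+\lambda^{T^2}\big)\ge\hat\Pi_t-c\mu^{1+\beta}$$

Adding the two contributions gives $\Pi_t-\hat\Pi_t\ge\mu^2T^{1-\beta}/400-c\mu^{1+\beta}$. The first term is of order $\mu^{1+\beta}[\log(1/\mu)]^{1-\beta}$ and dominates for small $\mu$. □
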